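# Exact Order of Uniform Approximation by Sigma-Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is gained by passing from sum-of-product (**SOPNN**) to sigma-pi-sigma (**SPSNN**) neural networks. For every continuous non-polynomial activation function, we prove that an **SPSNN** with $M$ product units of $J$ factors each approximates the Hölder class of smoothness $r$ in $N\ge2$ variables with exact order $(MJ\log J)^{-r/(N-1)}$. The estimate is uniform in $M\ge2$ and $J\ge N$, and outside this range the uniform error does not tend to zero. An **SOPNN** built from equally many univariate functions has order $(MJ)^{-r/(N-1)}$, so the gain is exactly logarithmic. For nonconstant polynomial activation functions we find the order up to a logarithm, and it is strictly worse.

## 1 Introduction

The **SOPNN** of Lin and Li [7] and the **SPSNN** of Li [6] both build multivariate functions from univariate functions of the separate inputs. Long, Wu and Nan [8] determined the continuous activation functions for which each is a universal approximator. For a non-polynomial activation function, their proof for **SPSNN** consists of observing that it contains **SOPNN**. It is then natural to ask whether the additional layer of sums improves the order of approximation, and by how much. This paper answers that question.

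Let $N\ge2$ and $\mathbb I=[0,1]$. A function on $\mathbb I^N$ is *additive* if it has the form $\sum_n u_n(x_n)$ and *separable* if it has the form $\prod_n u_n(x_n)$, with $u_n\in C(\mathbb I)$. Let $\mathcal S(M,J)$ be the set of functions

$$\sum_{m=1}^M\prod_{j=1}^J\sum_{n=1}^N u_{mjn}(x_n),\qquad u_{mjn}\in C(\mathbb I).$$

Shorter sums and products are included, since constants are additive. The outputs of an **SPSNN** with activation function $g\in C(\mathbb R)$ form the subset $\mathcal S_g(M,J)$ in which every $u_{mjn}$ is a finite sum $\sum_k c_kg(a_kt+\theta_k)$. An **SOPNN** is the case where $J=N$ and the $j$-th factor depends only on $x_j$. As is usual in tensor product approximation, we count products and factors. Neither the weights nor the number of neurons inside a univariate function is restricted.

Write $r=s+\alpha$, with an integer $s\ge0$ and $0<\alpha\le1$. Let $H^r_N$ consist of the functions on $\mathbb I^N$ whose derivatives of orders $0,\dots,s$ are bounded by $1$ and whose derivatives of order $s$ are $\alpha$-Hölder with constant $1$. We study

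$$E_g(M,J)_p=\sup_{f\in H^r_N}\ \inf_{P\in\mathcal S_g(M,J)}\|f-P\|_{L_p(\mathbb I^N)},\qquad 1\le p\le\infty .$$

The closest earlier results concern sums of $M$ separable functions [1,10]. For these, Malykhin [10, Statement 4.2] obtained the exact order $M^{-r/(N-1)}$ on the unit ball of $C^r$. Extended to **SPSNN**, his counting argument gives the lower bound $(MJ\log J)^{-r/(N-1)}$. The logarithm comes from the degree in Warren's inequality [13], so one might expect it to be removable. Our main result is that this lower bound is attained for all $M\ge2$ and $J\ge N$.

The reason is as follows. A product $\prod_j(a_j(x_1)+b(x_2))$ does not change when the values $a_j(x_1)$ are permuted, but a small perturbation of its factors reveals the permutation. For each value of $x_1$, every factor can therefore carry about $\log J$ bits of information about the target function.

Three ideas in the construction have earlier sources. Yarotsky [14] gained a logarithm for deep ReLU networks by approximating interpolation residuals from a small reusable list. Maass [9], following work in circuit complexity, used permutations to store logarithmically many bits per weight in threshold networks. Kumar [4] used two nearly cancelling products of complex affine forms to approximate polynomials. The additional difficulty here is that the permutation must be changed continuously in $x_1$. This disturbs the product, and the network has no division with which to undo the disturbance.

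Section 2 proves the exact order for non-polynomial activation functions. Section 3 treats polynomial ones, and Section 4 collects the conclusions.

## 2 Approximation Order for Non-Polynomial Activation Functions

Unless stated otherwise, $c$, $C$ and $C_1$ are positive constants depending only on $N$ and $r$. We write $\|\cdot\|$ for the uniform norm, a bar for uniform closure, and $[n]=\{1,\dots,n\}$.

**Lemma 1.** ([5]) *If $g\in C(\mathbb R)$ is not a polynomial, then the functions $g(at+\theta)$, $a,\theta\in\mathbb R$, span a dense subspace of $C(\mathbb I)$.*

**Lemma 2.** ([3]) *For every integer $q\ge2$, the set $H^r_1$ is covered by $q$ uniform balls of radius $C(\log q)^{-r}$ with centers in $H^r_1$.*

**Lemma 3.** ([13]) *If $n\ge D$, then $n$ real polynomials of degree at most $J$ in $D$ variables realize at most $(4eJn/D)^D$ sign vectors in $\{-1,1\}^n$.*

The next lemma is the counting argument of [13,10], with the dependence on the degree made explicit. A *$k$-grid* is a family of points $(i+\xi)/k$, $i\in\{0,\dots,k-1\}^N$, with a fixed $\xi\in\mathbb I^N$.

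**Lemma 4.** *Let $\mathcal F\subset C(\mathbb I^N)$ and $J\ge2$. Suppose that the image of a polynomial map $\Psi:\mathbb R^D\to\mathbb R^{k^N}$ of degree at most $J$ contains the vector of values of every $P\in\mathcal F$ on every $k$-grid. If $k^N\ge200D\log J$, then some $f\in H^r_N$ satisfies $\|f-P\|_{L_1}\ge ck^{-r}$ for all $P\in\mathcal F$.*

*Proof.* Put $n=k^N$ and $\tau=n/D$, and assign the sign $-1$ to zero. Choose one point for each sign vector of $\Psi$. Subtracting a small positive constant from all components of $\Psi$ makes the signs at these points strict without changing them. By Lemma 3, the number of sign vectors is at most $(4eJ\tau)^D$. This is less than $e^{n/8}$, since $\tau\ge200\log J$.

By Hoeffding's inequality, a random sign vector lies within Hamming distance $n/4$ of a given one with probability at most $e^{-n/8}$. Hence some $\sigma\in\{-1,1\}^n$ differs from every sign vector of $\Psi$ in more than $n/4$ places.

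Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)^N$ and set

$$f_\sigma(x)=k^{-r}\sum_i\sigma_i\psi(kx-i).\tag{1}$$

The summands have disjoint supports. After multiplying $\psi$ by a small constant, we therefore have $f_\sigma\in H^r_N$ for all $k$ and all $\sigma\in[-1,1]^n$. For the chosen $\sigma$ and any $P\in\mathcal F$,

$$\|f_\sigma-P\|_{L_1}=\frac1n\int_{\mathbb I^N}\sum_i\Big|(f_\sigma-P)\Big(\frac{i+\xi}k\Big)\Big|\,d\xi\ \ge\ \frac{k^{-r}}4\int\psi .\qquad\square$$

Three further lemmas are needed for the upper bound. The first packs many terms into two product units, at the price of a multiplier $W$.

**Lemma 5.** *Let $A_1,\dots,A_S$ be positive additive functions, let $T_1,\dots,T_S$ be separable, and put $W=(A_1\cdots A_S)^{2^{N-1}}$. Then*

$$W\sum_{i=1}^S\frac{T_i}{A_i^N}\in\overline{\mathcal S(2,2^{N-1}S)}.$$

*Proof.* Write $T_i=\prod_nw_{in}(x_n)$. Let $P_t^+$ be the product of the additive functions $A_i+t\sum_{n\in\Lambda}w_{in}$ over all $i$ and all $\Lambda\subseteq[N]$ of even size. Define $P_t^-$ in the same way with $\Lambda$ of odd size. Each product has $2^{N-1}S$ factors and tends to $W$ as $t\to0$.

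The integral formula for an $N$-th mixed difference gives, for small $t$,

$$\log\frac{P_t^-}{P_t^+}=(N-1)!\,t^N\sum_{i=1}^ST_i\int_{\mathbb I^N}\Big(A_i+t\sum_n\tau_nw_{in}\Big)^{-N}d\tau .$$

Thus $(P_t^--P_t^+)/((N-1)!\,t^N)$ converges uniformly to the stated function. $\square$

The second allows arbitrary data to be read from one fixed table by means of a permutation.

**Lemma 6.** *Let $q\ge20$ and $d=q^2$. There is a map $\kappa:[d]\times[2d]\to[q]$ such that, for every $h:[d]\to[q]$, some permutation $\pi$ of $[2d]$ satisfies $\kappa(i,\pi(i))=h(i)$ for all $i\in[d]$.*

*Proof.* Choose the values of $\kappa$ independently and uniformly. Suppose that the assertion fails. By Hall's marriage theorem, there are a set $I$ of $t\ge1$ rows, a map $h:I\to[q]$ and a set $Z$ of $t-1$ columns such that $\kappa(i,j)\ne h(i)$ for all $i\in I$ and $j\notin Z$.

For given $t$ there are at most $(d\cdot q\cdot2d)^t$ choices of $(I,h,Z)$. Each has this property with probability at most $(1-1/q)^{td}\le e^{-tq}$. So the probability of failure is at most $\sum_{t\ge1}(2q^5e^{-q})^t<1$. $\square$

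The third replaces a division by a short product.

**Lemma 7.** *Let $d\in\mathbb N$, and let $u(x_1)$ and $\omega(x_2)$ be continuous, with $0\le u\le1$ and $0<\omega\le d/4$. There is a product $Q$ of $d^2+1$ additive functions such that*

$$1-d\,4^{-2^d}\le(1+u\omega)Q\le1 .$$

*Proof.* Put $u_j=\min\{u,j/d\}$ and

$$\zeta_j=(u_j-u_{j-1})\,\frac{\omega}{1+(j-1)\omega/d}\in[0,\tfrac14],\qquad j\in[d].$$

Wherever $u_j\ne u_{j-1}$, we have $u_{j-1}=(j-1)/d$. Hence $1+\zeta_j=(1+u_j\omega)/(1+u_{j-1}\omega)$, and so $1+u\omega=\prod_j(1+\zeta_j)$. Set

$$Q=\prod_{j=1}^d\Big((1-\zeta_j)\prod_{i=1}^{d-1}\big(1+\zeta_j^{2^i}\big)\Big).$$

Then $(1+u\omega)Q=\prod_j(1-\zeta_j^{2^d})$, which gives the estimate. Each of the $d^2$ factors of $Q$ has the form $1+U(x_1)V(x_2)=V\cdot(U+1/V)$ with $V>0$. All the functions $V$ can be collected into one further factor. $\square$

We now come to the main result.

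**Theorem 1.** *Suppose that $g\in C(\mathbb R)$ is not a polynomial. Then, for all $M\ge2$, $J\ge N$ and $1\le p\le\infty$,*

$$c\,(MJ\log J)^{-r/(N-1)}\le E_g(M,J)_p\le C\,(MJ\log J)^{-r/(N-1)}.$$

*Proof. Upper bound.*

Fix $f\in H^r_N$. By Lemma 1, it suffices to approximate $f$ uniformly from $\overline{\mathcal S(M,J)}$.

*Step 1: Interpolation.* Divide $\mathbb I$ into $k$ equal cells. Let $L_k$ interpolate on each cell by a polynomial of degree $s+1$, at equally spaced nodes that include the endpoints. Its $(s+1)k+1$ fundamental functions are continuous, and their absolute values sum to at most $C$.

Let $u\in H^r_1$, and let $T$ be its Taylor polynomial of degree $s$ at the left endpoint $y$ of a cell. Then $w(\tau)=k^r(u-T)(y+\tau/k)$ belongs to $H^r_1$, and

$$(u-L_ku)(y+\tau/k)=k^{-r}(w-L_1w)(\tau),\qquad\tau\in\mathbb I.\tag{2}$$

In particular, $\|u-L_ku\|\le Ck^{-r}$.

Apply $L_l$ to $f$ in each of the variables $x_3,\dots,x_N$. This gives $\sum_\nu f_\nu(x_1,x_2)B_\nu(x_3,\dots,x_N)$, where the $f_\nu$ are restrictions of $f$, the $B_\nu$ are separable, and $\sum_\nu|B_\nu|\le C$. There are at most $Cl^{N-2}$ indices $\nu$. If $N=2$, there is one index and $B_\nu=1$.

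Next, let $L_k$ act on $x_2$ and put

$$F_0=\sum_\nu(L_kf_\nu)B_\nu,\qquad R_\nu=f_\nu-L_kf_\nu .$$

Then $F_0$ is a sum of at most $Ckl^{N-2}$ separable functions. Estimating one variable at a time gives

$$\Big\|f-F_0-\sum_\nu R_\nu B_\nu\Big\|\le Cl^{-r},\qquad\|F_0\|\le C,\qquad\|R_\nu\|\le Ck^{-r}.\tag{3}$$

With $k=l$, the function $F_0$ alone yields the known bound $CM^{-r/(N-1)}$, the zero network being used for small $M$. This settles the case $N\le J<J_0$ for any fixed $J_0$.

From now on let $J\ge J_0$, and choose

$$q=\lfloor J^{1/(4N)}\rfloor,\quad d=q^2,\quad l=\big\lfloor\delta(MJ\log q)^{1/(N-1)}\big\rfloor,\quad k=d\Big\lfloor\frac l{d\log q}\Big\rfloor .$$

Here $\delta>0$ is a small constant fixed in Step 5, and $J_0$ is large in terms of $N$, $r$ and $\delta$. In particular, $q\ge20$ and $l\ge d\log q$. With $\varepsilon=l^{-r}$ we have

$$kl^{N-2}\le\delta^{N-1}MJ,\qquad\varepsilon\le(k\log q)^{-r}\le2^r\varepsilon.\tag{4}$$

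Since $\varepsilon\asymp(MJ\log J)^{-r/(N-1)}$, it remains to reach the error $C\varepsilon$.

*Step 2: Encoding the residuals by permutations.* By Lemma 2, there are continuous functions $\rho_1,\dots,\rho_q$, bounded by $C$, such that each $w-L_1w$ with $w\in H^r_1$ is within $C(\log q)^{-r}$ of one of them. Since $w-L_1w$ vanishes at $0$ and $1$, we may take all $\rho_h$ to vanish near these points. On a cell with left endpoint $y$, call $k^{-r}\rho_h(k(x_2-y))$ the *$h$-th pattern*.

Choose a continuous partition of unity $\{\phi_\mu(x_1)\}$ supported on finitely many closed intervals $X_1,X_2,\dots$, ordered from left to right, with $X_\mu\cap X_{\mu+2}=\emptyset$. Fix points $\xi_\mu\in X_\mu$. Take the intervals so short that, for all $\nu$ and $x_2$,

$$|R_\nu(x_1,x_2)-R_\nu(\xi_\mu,x_2)|\le\varepsilon,\qquad x_1\in X_\mu .$$

Group the $k$ cells of the $x_2$-axis into intervals $Y_\beta$, $\beta\in[k/d]$, each made of $d$ consecutive cells $Y_{\beta1},\dots,Y_{\beta d}$. Take $\kappa$ from Lemma 6. For $j\in[2d]$, let $v_{\beta j}(x_2)$ equal the $\kappa(i,j)$-th pattern on $Y_{\beta i}$ for each $i$, and let it vanish outside $Y_\beta$.

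By (2) and (4), on each cell $R_\nu(\xi_\mu,\cdot)$ is within $C\varepsilon$ of some pattern. Lemma 6 therefore provides a permutation $\pi=\pi_{\nu\beta\mu}$ of $[2d]$ such that

$$|R_\nu-v_{\beta,\pi(i)}|\le C\varepsilon\quad\text{on }X_\mu\times Y_{\beta i},\qquad i\in[d].\tag{5}$$

*Step 3: Reading the permutations.* Choose a positive continuous $b(x_2)$ that equals $d^i$ at all points of $Y_{\beta i}$ where some pattern is nonzero. This is possible because the patterns vanish near the ends of the cells.

A *block* is a triple $\gamma=(\nu,\beta,\lambda)$ with $\lambda\in\{0,1\}$. To it we attach positive continuous functions $a_{\gamma j}(x_1)$, $j\in[2d]$. On the pairwise disjoint intervals $X_\mu$ with $\mu\equiv\lambda\pmod2$, they are prescribed by

$$a_{\gamma,\pi(i)}=d^i,\qquad i\in[2d],\quad\pi=\pi_{\nu\beta\mu}.$$

Their other values will be chosen in Step 4 and play no part in the present step. Put

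$$G_\gamma=\sum_{j=1}^{2d}v_{\beta j}\bigg(\frac{2\sqrt{a_{\gamma j}b}}{a_{\gamma j}+b}\bigg)^N,\qquad F_\gamma=G_\gamma B_\nu\sum_{\mu\equiv\lambda}\phi_\mu .$$

Thus $F_\gamma$ is a sum of $2d$ terms $T/A^N$ as in Lemma 5, with $A=a_{\gamma j}+b$.

For $a=d^{i'}$ and $b=d^i$, the number $(2\sqrt{ab}/(a+b))^N$ equals $1$ if $i'=i$. Otherwise it is at most $4d^{-|i-i'|}$, because $N\ge2$. Hence, on $X_\mu\times Y_{\beta i}$ with $\mu\equiv\lambda$,

$$|G_\gamma-v_{\beta,\pi(i)}|\le Ck^{-r}/d\le C\varepsilon .$$

Also, $G_\gamma=0$ when $x_2$ is outside the interior of $Y_\beta$. Combining these facts with (3), (5), $\sum\phi_\mu=1$ and $\sum|B_\nu|\le C$, we obtain

$$\Big\|f-F_0-\sum_\gamma F_\gamma\Big\|\le C\varepsilon,\qquad\sum_\gamma|F_\gamma|\le Ck^{-r}.\tag{6}$$

*Step 4: Changing the permutations and removing the multiplier.* For each block, and each gap between $X_\mu$ and $X_{\mu+2}$ with $\mu\equiv\lambda$, we must pass from one arrangement of $d,d^2,\dots,d^{2d}$ to another. Write this passage as a finite sequence of exchanges of adjacent values $d^i,d^{i+1}$. Call such an exchange of *type $i$*.

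Assign to the exchanges closed subintervals of the gap, in the required order. We can make all these subintervals pairwise disjoint, over all blocks and gaps, by choosing distinct centers and then small lengths. On the subinterval of an exchange of type $i$, let $t$ increase linearly from $0$ to $1$, and give the two functions concerned the values

$$d^i+t\Delta_i,\qquad d^{i+1}-t\Delta_i,\qquad\text{where }\Delta_i=d^{i+1}-d^i.$$

Everywhere else the $a_{\gamma j}$ are locally constant. This completes their definition.

During an exchange we have

$$(b+d^i+t\Delta_i)(b+d^{i+1}-t\Delta_i)=(b+d^i)(b+d^{i+1})\big(1+4t(1-t)\omega_i\big),$$

where

$$\omega_i(x_2)=\frac{\Delta_i^2}{4(b+d^i)(b+d^{i+1})}\in(0,d/4].$$

Let $\Gamma$ be any set of blocks. Let $u_i(x_1)$ equal $4t(1-t)$ during the exchanges of type $i$ that belong to blocks in $\Gamma$, and let it vanish elsewhere. It is continuous, with values in $[0,1]$. At each $x_1$ at most one exchange is in progress, so

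$$\prod_{\gamma\in\Gamma}\prod_{j=1}^{2d}(a_{\gamma j}+b)=\prod_{i=1}^{2d}(d^i+b)^{|\Gamma|}\ \prod_{i=1}^{2d-1}(1+u_i\omega_i).\tag{7}$$

The first product on the right depends only on $x_2$. The second has only $2d-1$ factors, however many blocks and exchanges there are.

Let $W_\Gamma$ be the left side of (7) raised to the power $2^{N-1}$. Invert the function of $x_2$ exactly and apply Lemma 7 to each remaining factor. This gives a product $Q_\Gamma$ of at most

$$2^{N-1}(2d-1)(d^2+1)+1\le2^{N+1}J^{3/4}\le J/2$$

additive functions such that

$$\|1-W_\Gamma Q_\Gamma\|\le\eta:=2^Nd^2\,4^{-2^d}.\tag{8}$$

Note that $\eta$ decreases faster than every power of $J$. For $\Gamma=\emptyset$ we take $W_\Gamma=Q_\Gamma=1$.

Now let $F$ consist of $\sum_{\gamma\in\Gamma}F_\gamma$ together with some separable terms, with at most $J/2^N$ terms in all. Apply Lemma 5, taking $A=1$ for the separable terms, and multiply both products by $Q_\Gamma$. It follows that

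$$W_\Gamma Q_\Gamma F\in\overline{\mathcal S(2,J)}.\tag{9}$$

*Step 5: Distributing the terms.* There is a constant $C_1$, independent of $\delta$, such that $F_0$ and $\sum_\gamma F_\gamma$ each have at most $C_1kl^{N-2}$ terms. Put $M'=\max\{1,\lfloor M/4\rfloor\}\ge M/7$. Divide the terms of $F_0$ as evenly as possible into $M'$ groups, and do the same with the blocks. By (4), each of the $2M'$ groups contains at most

$$7C_1\delta^{N-1}J+2d\le J/2^{N+1}$$

terms, once $\delta$ is small and $J_0$ is large.

If $M\ge4$, apply (9) to each group separately. This uses $4M'\le M$ product units. The groups taken from $F_0$ are reproduced exactly. By (6) and (8), the other groups contribute a total error of at most $C\eta k^{-r}$. This is at most $C\varepsilon$, by (4) and $\eta\le C(\log q)^{-r}$.

If $M=2$ or $3$, then $M'=1$, and we apply (9) once to $F=F_0+\sum_\gamma F_\gamma$. The error is at most $\eta\|F\|\le C\eta$. This is at most $C\varepsilon$, since now $\varepsilon\asymp(J\log J)^{-r/(N-1)}$.

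In both cases (6) shows that $f$ is within $C\varepsilon$ of $\overline{\mathcal S(M,J)}$.

*Lower bound.*

On a $k$-grid, each $u_{mjn}$ is evaluated at $k$ points. The values of the network on the grid are thus fixed polynomials of degree $J$ in $D=MJNk$ real numbers. Lemma 4 applies with

$$k=\big\lceil(200NMJ\log J)^{1/(N-1)}\big\rceil .$$

It gives the lower bound for $p=1$, and hence for every $p$. $\square$

*Remark 1.* If $J<N$ or $M=1$, then $E_g(M,J)_\infty\ge c$, so Theorem 1 covers every size at which uniform convergence is possible.

If $J<N$, the functional $P\mapsto\sum_{x\in\{0,1\}^N}(-1)^{x_1+\dots+x_N}P(x)$ annihilates $\mathcal S(M,J)$ but not $x_1\cdots x_N$.

For $M=1$, work in the $(x_1,x_2)$-plane. Join $(\frac13,\frac13)$ to $(\frac23,\frac23)$ by a segment, and join $(\frac13,\frac23)$ to $(\frac23,\frac13)$ by a path in $\mathbb I^2$ that avoids this segment. Take $f\in H^r_N$ equal to $c$ on the segment and to $-c$ on the path. If $\|f-\prod_jA_j\|<c$, then no factor vanishes on either curve, and some factor has opposite signs on the two. This is impossible, since an additive function has the same sum over both pairs of opposite corners of a rectangle parallel to the axes.

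*Remark 2.* As in [14], the logarithm requires a discontinuous choice of the network. Suppose that the $u_{mjn}$ depend continuously on $f$ in the uniform norm. We use the argument of [2]. Take the least $k$ with $k^{N-1}>MJN$, and the $k$-grid for which $\psi(\xi)$ is maximal. For $\sigma$ on the boundary of $[-1,1]^{k^N}$, record the $MJNk$ grid values of the univariate functions chosen for $f_\sigma$ in (1). By the Borsuk–Ulam theorem, these values agree for some pair $\pm\sigma$. The two networks then agree on the grid, so one of them has error at least $k^{-r}\|\psi\|\ge c(MJ)^{-r/(N-1)}$.

## 3 Approximation Order for Polynomial Activation Functions

By [8, Theorem 2], an **SPSNN** is a universal approximator even when $g$ is a nonconstant polynomial. We show that the distinction between polynomial and non-polynomial activation functions returns in the order of approximation.

**Lemma 8.** ([12]: Jackson's Theorem) *For $k\ge1$, every $f\in H^r_N$ is within uniform distance $Ck^{-r}$ of a polynomial of total degree at most $k$.*

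**Lemma 9.** ([11]) *Every polynomial of total degree at most $k$ on $\mathbb R^N$ is a sum of at most $(k+1)^{N-1}$ functions $h_i(a_i\cdot x)$, where $a_i\in\mathbb R^N$ and the $h_i$ are real polynomials of degree at most $k$.*

**Theorem 2.** *Let $g$ be a nonconstant polynomial. Then, for all $M\ge2$, $J\ge N$ and $1\le p\le\infty$,*

$$c\max\{J^{-r},(MJ\log J)^{-r/N}\}\le E_g(M,J)_p\le C\max\{J^{-r},(MJ)^{-r/N}\},$$

*where $c$ may also depend on $\deg g$.*

*Proof. Upper bound.*

As in [8], repeated differences of $g$ show that every affine function is an admissible factor. We use a real variant of the cancellation in [4]. Consider $\sum_{i=1}^Sh_i(a_i\cdot x)$ with $\deg h_i\le k$ and $Sk\le J$, and put

$$Z_R(y)=\prod_{j=1}^k\Big(1-\frac y{jR}\Big),\qquad R>0.$$

This polynomial has $k$ simple real zeros. The same holds for $Z_R+th_i$ when $t$ is small, so both split into real affine factors. Hence

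$$\frac1t\Big(\prod_{i=1}^S(Z_R+th_i)(a_i\cdot x)-\prod_{i=1}^SZ_R(a_i\cdot x)\Big)\in\mathcal S_g(2,J).$$

Letting $t\to0$ and then $R\to\infty$ gives $\sum_ih_i(a_i\cdot x)\in\overline{\mathcal S_g(2,J)}$.

Take $k=\lfloor\frac14\min\{J,(MJ)^{1/N}\}\rfloor$. If $k=0$, the zero network suffices. Otherwise,

$$\lfloor M/2\rfloor\lfloor J/k\rfloor\ge\frac{MJ}{6k}\ge(2k)^{N-1}\ge(k+1)^{N-1}.$$

By Lemma 9, $\overline{\mathcal S_g(M,J)}$ then contains every polynomial of degree at most $k$, and Lemma 8 gives the bound.

*Lower bound.*

Each $u_{mjn}$ is a polynomial of degree at most $\deg g$, and this remains true after a translation. Lemma 4 therefore applies with $D=MJN(\deg g+1)$ and yields $c(MJ\log J)^{-r/N}$.

Moreover, every output lies in the translation-invariant space of polynomials of degree at most $J\deg g$. Its dimension is at most $(J\deg g+1)^N$. Applying Lemma 4 to this space, with a linear map $\Psi$ and degree bound $2$, yields $cJ^{-r}$. $\square$

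*Remark 3.* For fixed $M\ge2$ and $g\in C(\mathbb R)$, the order $(J\log J)^{-r/(N-1)}$ is attained if and only if $g$ is not a polynomial. We have not determined whether the logarithm in Theorem 2 can be removed.

## 4 Conclusion

For every continuous non-polynomial activation function, the order of approximation of $H^r_N$ by **SPSNN** is $(MJ\log J)^{-r/(N-1)}$ throughout the range $M\ge2$, $J\ge N$. To reach uniform error $\varepsilon$ on the whole class, an **SOPNN** needs a total number of factors of order $\varepsilon^{-(N-1)/r}$. For an **SPSNN** the necessary and sufficient number is of order $\varepsilon^{-(N-1)/r}/\log(1/\varepsilon)$, and two long products already attain it. This saving is lost if the network must depend continuously on the target function. With a polynomial activation function the exponent itself is worse.

## References

1. Bazarkhanov, D., Temlyakov, V.: Nonlinear Tensor Product Approximation of Functions. Journal of Complexity **31** (2015) 867-884
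2. DeVore, R.A., Howard, R., Micchelli, C.: Optimal Nonlinear Approximation. Manuscripta Mathematica **63** (1989) 469-478
3. Kolmogorov, A.N., Tikhomirov, V.M.: ε-Entropy and ε-Capacity of Sets in Function Spaces. Uspekhi Matematicheskikh Nauk **14** (2) (1959) 3-86
4. Kumar, M.: On the Power of Border of Depth-3 Arithmetic Circuits. ACM Transactions on Computation Theory **12** (1) (2020). Preliminary version: arXiv:1804.03303
5. Leshno, M., Lin, V.Y., Pinkus, A., Schocken, S.: Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function. Neural Networks **6** (1993) 861-867
6. Li, C.K.: A Sigma-Pi-Sigma Neural Network (SPSNN). Neural Processing Letters **17** (2003) 1-19
7. Lin, C.S., Li, C.K.: A Sum-of-Product Neural Network (SOPNN). Neurocomputing **30** (2000) 273-291
8. Long, J., Wu, W., Nan, D.: Uniform Approximation Capabilities of Sum-of-Product and Sigma-Pi-Sigma Neural Networks. In: ISNN 2007, Part I, LNCS **4491** (2007) 1110-1116
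9. Maass, W.: Neural Nets with Superlinear VC-Dimension. Neural Computation **6** (1994) 877-884
10. Malykhin, Y.: Matrix and Tensor Rigidity and $L_p$-Approximation. arXiv:2010.14801 (2020)
11. Pinkus, A.: Approximation Theory of the MLP Model in Neural Networks. Acta Numerica **8** (1999) 143-195
12. Timan, A.F.: Theory of Approximation of Functions of a Real Variable. Oxford: Pergamon Press (1963)
13. Warren, H.E.: Lower Bounds for Approximation by Nonlinear Manifolds. Transactions of the American Mathematical Society **133** (1968) 167-178
14. Yarotsky, D.: Quantified Advantage of Discontinuous Weight Selection in Approximations with Deep Neural Networks. arXiv:1705.01365 (2017)
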